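# Load Shifting Under Unknown Dependence: An Exact Minimax Solution for Convex Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Industrial refrigeration has recently been modeled as inventory control with convex ordering costs. The known performance bounds for this model allow correlated heat loads but never use the correlation. This work asks what the best policy is when each period's demand distribution is known and the dependence between periods is not. We solve this minimax problem for single-item systems with bounded demands, no lead time, and convex costs. We obtain three groups of results: (1) the minimax cost is the value of a deterministic convex program over demand quantiles, and it is attained both by a policy that responds to each past demand separately and by a memoryless policy; (2) in the refrigeration model with cost $u^2$, an explicit condition characterizes when the existing load shifting heuristic is minimax, and the heuristic is always within the sharp factor $(1+\sqrt2)/2$ of minimax; (3) in the refrigeration model with constant mean and a smooth, strongly convex cost, knowing that demands are uncorrelated gives a minimax excess cost of exact order $N^{1/3}$ over $N$ periods.

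## I. Introduction

A refrigeration plant can cool its product ahead of demand. Because compressor work is convex in the heat removed, this *load shifting* saves energy. Shah, John, Freifeld, Chen, and Marden [1] formalized it as an inventory problem with convex ordering costs, free storage, and no backlog. They solved the deterministic problem, proposed a heuristic for random demands, and bounded the suboptimality of this heuristic and of the myopic policy.

Their model includes a covariance matrix for the demands, but only its diagonal enters their bounds. In fact, the expected costs of their heuristic and of the myopic policy do not depend on how the demands are coupled. This is useful in practice, since a plant can estimate the load distribution for each hour of the day far more easily than the joint distribution of a whole day. It also raises a question:

> *What is the best load shifting policy if the dependence between demands is unknown, and is it the heuristic of [1]?*

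The difficulty is that dependence both hurts and helps. Perfectly correlated demands do not average out, but they reveal the future to an adaptive controller. The hardest joint distribution can therefore be neither independent nor perfectly correlated (Section V). Moreover, fixing the marginals ties together the conditional distributions that follow different histories, so robust dynamic programming does not apply directly.

### A. Contributions

We allow time-varying convex ordering costs and convex holding or backlog costs. Our main observation is that, under unknown dependence, the causality of the policy can be replaced by a monotonicity constraint on quantile functions. Our contributions are as follows.

1. First, we solve the problem for arbitrary bounded marginals. Theorem 1 reduces it to a convex program and converts the solution into an explicit minimax policy. Theorem 2 shows that a memoryless minimax policy and a least favorable joint distribution exist. This gives the best possible lower bound, in terms of the marginals, on the value of load shifting.

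2. Second, we return to the refrigeration model. Theorem 3 shows that an order-up-to policy is minimax if forecast errors grow in the dispersive order. For cost $u^2$, it also determines exactly when the heuristic of [1] is minimax, and Theorem 4 gives the sharp worst-case ratio.

3. Third, we ask what covariance information adds. For uncorrelated demands with constant mean and a smooth, strongly convex cost, Theorem 5 shows that the minimax excess cost in the refrigeration model is of order $N^{1/3}$.

## II. Inventory System Model

In period $k\in\{0,\dots,N-1\}$, the controller orders $u_k$ and then demand $w_k$ arrives. The dynamics and constraints are

$$
x_0=0,\qquad y_k=x_k+u_k,\qquad x_{k+1}=y_k-w_k,\qquad u_k\ge0,\qquad y_k\ge b_k, \tag{1}
$$

where the floors $b_k\in\mathbb R$ are given. The cost of the period is $G_k(u_k)+C_k(x_{k+1})$.

**Assumption 1.** Each $G_k:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is convex, non-decreasing, and unbounded. Each $C_k:\mathbb R\to\mathbb R_{\ge0}$ is convex.

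**Assumption 2.** Each $w_k$ has a known distribution $W_k$ with compact support $S_k$.

Write $F_k$ for the distribution function of $W_k$ and $q_k$ for its left-continuous quantile function on $(0,1)$. Let $\mathcal P$ be the set of all joint distributions with marginals $W_0,\dots,W_{N-1}$.

A *policy* $\pi$ is a sequence of Borel functions $u_k(w_0,\dots,w_{k-1})$ satisfying (1) on $S_0\times\dots\times S_{N-1}$. It is *memoryless* if $u_k$ is a function of $x_k$, as in [1]. It is *separable* if

$$
u_k=a_k+\sum_{j<k}a_{jk}(w_j)
$$

for constants $a_k$ and continuous non-decreasing functions $a_{jk}$. Let $J(\pi,P)$ be the expected total cost under $P$, and define

$$
V\triangleq\inf_\pi\,\sup_{P\in\mathcal P}J(\pi,P). \tag{2}
$$

A policy attaining this infimum is *minimax*. The distribution $P$ is chosen once, with knowledge of the policy.

The *refrigeration setting* is the special case in which $w_k$ has mean $\mu_k$ and variance $\sigma_k^2$, and

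$$
G_k=G,\qquad C_k=0,\qquad S_k\subseteq[\mu_k-\Delta,\mu_k+\Delta],\qquad \mu_k>\Delta,\qquad b_k=\mu_k+\Delta .
$$

As in [1], this floor rules out backlog for every demand in the stated interval.

## III. Arbitrarily Dependent Demands

### A. Literature Review

The closest results concern affine policies in robust control. Bertsimas, Iancu, and Parrilo [2] proved by forward induction that such policies are optimal for scalar systems with interval uncertainty, linear control costs, and convex state costs. Iancu, Sharma, and Sviridenko [3] extended this using supermodularity. Both works minimize the cost of the worst demand path and use no distributional information. Distributionally robust inventory models with piecewise linear costs have been solved for independent [4] and martingale [5] demands of known mean and support, and studied under moment constraints [6].

Optimization with known marginals and unknown dependence is well developed when the decision precedes the observations [7]. In mechanism design, Carroll [8] showed that this type of uncertainty makes separable solutions optimal. Spreading each demand over later orders by fixed linear weights is a standard smoothing device [9]. A minimax comparison that holds for all convex objectives at once, as in Theorem 1(i) below, appears in [10] for online allocation. We are not aware of an earlier solution of (2) over adaptive policies.

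Our proof uses three known facts. For integrable random variables, write $A\preceq B$ (*convex order*) if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for all convex $\phi$. Random variables are *comonotone* if they are non-decreasing functions of a common variable. We regard functions on $(0,1)$ as random variables under Lebesgue measure.

- **(F1)** [11] $A\preceq B$ if and only if their means agree and their quantile functions satisfy $\int_t^1q_A\le\int_t^1q_B$ for all $t$. Quantile functions of comonotone variables add. Any sum is dominated in convex order by the comonotone sum with the same marginals.
- **(F2)** [12] If $A\preceq B$, then on an extension of the probability space of $B$ there is a variable $Z$, distributed as $A$, with $\mathbb E[B\mid Z]=Z$.
- **(F3)** [13], [14] If $Z=A+B$ with $A,B$ integrable, there is $f:\mathbb R\to\mathbb R$ such that $f$ and $\mathrm{id}-f$ are non-decreasing, $f(Z)\preceq A$, and $Z-f(Z)\preceq B$.

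### B. Minimax Load Shifting

Consider one scenario for each $s\in(0,1)$, in which every demand equals its $s$-quantile. A *plan* specifies the post-order inventory $Y_k(s)$ in each scenario. Formally, it is a sequence of bounded, left-continuous functions that is feasible for

$$
\begin{aligned}
\min_{Y}\quad&\Phi(Y)\triangleq\sum_{k=0}^{N-1}\int_0^1\big[G_k(U_k(s))+C_k(X_{k+1}(s))\big]\,ds\\
\text{s.t.}\quad&X_0=0,\qquad U_k=Y_k-X_k,\qquad X_{k+1}=Y_k-q_k,\\
&U_k\ge0,\qquad Y_k\ge b_k,\qquad Y_k\text{ is non-increasing in }s.
\end{aligned}\tag{3}
$$

Only the last constraint links the scenarios. Without it, (3) would be a family of deterministic load shifting problems. A plan is *regular* if every $U_k$ is non-decreasing in $s$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every policy $\pi$ with finite worst-case cost, there are a separable policy $\pi'$ and a distribution $P^\pi\in\mathcal P$ with the following property. For all $P\in\mathcal P$ and all $k$, each of $u_k,y_k,x_{k+1}$ under $(\pi',P)$ is dominated in convex order by the same quantity under $(\pi,P^\pi)$. Neither $\pi'$ nor $P^\pi$ depends on the cost functions.*

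*(ii) The value of (3) is $V$, and it is attained by a regular plan. Applied to that plan, Algorithm 1 returns a separable minimax policy.*

---

**Algorithm 1** Separable policy from a regular plan.

1. For each $k$, let $\theta_k:(0,1)\to[0,1]$ be a Borel density of the Stieltjes measure $-dY_k$ with respect to $-dX_k=-dY_k+dU_k$.
2. For $j\le k$, set $\tau_{jk}=\theta_{j+1}\cdots\theta_k$, with $\tau_{jj}=1$, and
$$g_{jk}(w)=\int_{\min S_j}^{w}\tau_{jk}(F_j(t))\,dt .$$
3. Return the policy
$$u_k=U_k(0+)+\sum_{j<k}\big[g_{j,k-1}(w_j)-g_{jk}(w_j)\big].$$

---

*Proof.* **Step 1: a regular plan can be implemented under every $P$.** Since $0\le\tau_{jk}\le\tau_{j,k-1}\le1$, the functions $g_{jk}$ and $g_{j,k-1}-g_{jk}$ are continuous and non-decreasing. Also $g_{kk}(w)=w-q_k(0+)$. Induction in (1) therefore gives

$$
y_k=Y_k(0+)-\sum_{j<k}g_{jk}(w_j),\qquad x_{k+1}=X_{k+1}(0+)-\sum_{j\le k}g_{jk}(w_j). \tag{4}
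$$

The plan satisfies $dX_0=0$, $dY_k=\theta_k\,dX_k$, and $dX_{k+1}=dY_k-dq_k$. A second induction gives

$$
-dY_k=\sum_{j<k}\tau_{jk}\,dq_j. \tag{5}
$$

We have $F_j(t)<s$ exactly when $t<q_j(s)$. Hence $F_j$ maps Lebesgue measure on $(\min S_j,\max S_j)$ to $dq_j$, and

$$
g_{jk}(q_j(s))=\int_{(0,s)}\tau_{jk}\,dq_j .
$$

By (4) and (5), on the demand path $w_j=q_j(s)$ the policy has $y_k=Y_k(s)$. It follows that $u_k=U_k(s)$ and $x_k=X_k(s)$ on that path.

On any demand path, $u_k\ge U_k(0+)\ge0$. By (4), $y_k$ is smallest when all past demands are maximal, and by continuity it then equals $Y_k(1-)\ge b_k$. Thus the policy is feasible.

Each of $u_k$, $-y_k$, and $-x_{k+1}$ is a sum of non-decreasing functions of individual demands. By (F1), under every $P\in\mathcal P$,

$$
u_k\preceq U_k,\qquad y_k\preceq Y_k,\qquad x_{k+1}\preceq X_{k+1}. \tag{6}
$$

In particular, the worst-case cost of the policy is at most $\Phi(Y)$.

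**Step 2: an adverse trajectory yields a regular plan.** Suppose that integrable random variables satisfy (1), that $w_k\sim W_k$, and that $w_k$ and $-y_k$ are comonotone for each $k$. We construct a regular plan with

$$
U_k\preceq u_k,\qquad Y_k\preceq y_k,\qquad X_{k+1}\preceq x_{k+1}. \tag{7}
$$

Assume inductively that $X_k$ is bounded, left-continuous, and non-increasing, with $X_k\preceq x_k$. This holds for $X_0=0$. By (F2), there is $Z$ distributed as $X_k$ with

$$
Z=\mathbb E[x_k\mid Z]=\mathbb E[y_k\mid Z]+\mathbb E[-u_k\mid Z].
$$

Apply (F3) to this sum. By Jensen's inequality, $f(Z)\preceq y_k$ and $Z-f(Z)\preceq-u_k$. Define

$$
Y_k=f\circ X_k,\qquad U_k=Y_k-X_k .
$$

Because $f$ and $\mathrm{id}-f$ are non-decreasing, $Y_k$ is non-increasing and $U_k$ is non-decreasing. For the same reason $f$ is 1-Lipschitz, so both functions are bounded and left-continuous. They satisfy the first two relations in (7). Domination in convex order preserves almost sure lower bounds, so $U_k\ge0$ and $Y_k\ge b_k$.

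Now set $X_{k+1}=Y_k-q_k$. The quantile function of $-X_{k+1}$ is $q_k-Y_k$. By comonotonicity, the quantile function of $-x_{k+1}=w_k-y_k$ is $q_k+q_{-y_k}$. Since $-Y_k\preceq-y_k$, (F1) gives $X_{k+1}\preceq x_{k+1}$. This completes the induction.

**Step 3: every policy has an adverse trajectory.** Fix $\pi$ and independent uniform variables $\xi_0,\dots,\xi_{N-1}$. We build the demands in order. Once $w_0,\dots,w_{k-1}$ are defined, so is $y_k$. Let $F$ be the distribution function of $-y_k$, let $F^-$ be its left limit, and put

$$
s_k=(1-\xi_k)F^-(-y_k)+\xi_kF(-y_k),\qquad w_k=q_k(s_k).
$$

The randomized rank $s_k$ is uniform, and $-y_k=q_{-y_k}(s_k)$ almost surely. Thus $w_k\sim W_k$, and $w_k$ is comonotone with $-y_k$. Let $P^\pi$ be the resulting joint distribution.

Each $G_k$ grows at least linearly, so finite worst-case cost makes the trajectory integrable. Steps 2 and 1 then produce $\pi'$, and (6) and (7) prove (i). They also show that $V$ is the infimum of $\Phi$ over regular plans.

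**Step 4: the minimum is attained.** Any plan satisfies the hypotheses of Step 2 on the probability space $(0,1)$, with $w_k=q_k$ and $y_k=Y_k$. Restricting (3) to regular plans therefore does not change its value. Plans exist, since one may take the $Y_k$ to be sufficiently fast-growing constants.

For a regular plan, every term in

$$
\sum_{j\le k}U_j+(-Y_k)=\sum_{j<k}q_j
$$

is non-decreasing, so the oscillation of each term is at most that of the right side. Along a minimizing sequence, $U_k(0+)$ is bounded because $G_k(U_k(0+))\le\Phi(Y)$. The sequence is therefore uniformly bounded. Helly's selection theorem gives a pointwise convergent subsequence. The left-continuous version of its limit is a regular plan, and it is optimal by bounded convergence. ∎

Algorithm 1 gives each marginal unit of demand its own repayment schedule. For a unit that arrives in period $j$ at quantile $s$, the fraction still outstanding after the order in period $k$ is $\tau_{jk}(s)$. This fraction does not depend on any other demand.

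Theorem 1 also yields an efficient computation. Suppose the marginals are discrete, with $m$ atoms in total. Then $(0,1)$ splits into at most $m$ intervals on which all the $q_k$ are constant. Averaging a regular plan over these intervals keeps it regular and does not raise its cost. Hence (3), with regularity imposed, reduces to at most $Nm$ variables and $O(Nm)$ linear constraints, and the $\theta_k$ are ratios of jumps. For rational data and piecewise linear or quadratic costs, an exact minimax policy can therefore be found in polynomial time [15]. By comparison, single-item inventory control with independent discrete demands is #P-hard [16].

### C. The Guaranteed Value of Load Shifting

The policy of Algorithm 1 remembers all past demands. The next result shows that memory is unnecessary. It also shows that, in the worst case, being told the dependence does not help.

**Theorem 2.** *Under Assumptions 1 and 2, there is a memoryless minimax policy. There is also a distribution $P^*\in\mathcal P$ under which every policy costs at least $V$. Consequently,*

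$$
V=\max_{P\in\mathcal P}\,\inf_\pi J(\pi,P),
$$

*whether the infimum is over all policies or only over memoryless ones.*

*Proof.* See Appendix A. ∎

For the refrigeration setting, define the nominal loads and forecast errors

$$
d_0=\mu_0+\Delta,\quad e_0=0,\qquad d_k=\mu_k,\quad e_k=w_{k-1}-\mu_{k-1}\quad(k\ge1).
$$

The surplus $v_k=y_k-b_k\ge0$ then obeys

$$
v_k-v_{k-1}=u_k-d_k-e_k,\qquad v_{-1}=0. \tag{8}
$$

The myopic policy keeps $v_k=0$, so its cost is $J^{\rm my}=\sum_k\mathbb E\,G(d_k+e_k)$ under every $P$. Theorem 2 gives

$$
\min_{P\in\mathcal P}\Big[J^{\rm my}-\inf_\pi J(\pi,P)\Big]=J^{\rm my}-V .
$$

The bracketed saving is bounded below in [1, Theorem 2] using marginal information. The right side is the best possible bound of that kind.

### D. When the Heuristic Is Minimax

Let $c=\mathrm{LoadShift}(\mu,\Delta,0)$ be the optimal deterministic schedule for the loads $d$. We use the following properties from [1, Theorem 1] and its proof:

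- The sequence $c$ is non-increasing.
- Its partial sums are at least those of $d$.
- The horizon splits into consecutive blocks, on each of which $c$ equals the average of $d$. In particular, $c_k>\Delta$.

An *order-up-to policy* with levels $z_k$ orders $\max\{0,z_k-x_k\}$. The heuristic uses the levels

$$
z_k=b_k+\sum_{j\le k}(c_j-d_j).
$$

This is the schedule $c$ that appears in Theorems 2 and 3 of [1]. Algorithm 2 there leaves period 0 out of the averaging, and the two versions agree when $c_0=d_0$.

By (8), the heuristic orders $c_k+e_k>0$. Its cost is thus $J^{\rm h}=\sum_k\mathbb E\,G(c_k+e_k)$ under every $P$. Let $\varepsilon_k$ denote the quantile function of $e_k$.

**Theorem 3.** *Consider the refrigeration setting.*

*(i) Suppose the errors grow in the dispersive order, meaning that $\varepsilon_{k+1}-\varepsilon_k$ is non-decreasing for all $k\le N-2$. Then for every $G$ satisfying Assumption 1, some order-up-to policy is minimax.*

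*(ii) For $G(u)=u^2$ and arbitrary errors, the heuristic is minimax if and only if*

$$
\int_0^t(c_k+\varepsilon_k)\,ds\ \ge\ \int_0^t(c_{k+1}+\varepsilon_{k+1})\,ds\qquad\text{for all }t\in[0,1],\ k\le N-2. \tag{9}
$$

*In particular, it is minimax whenever $e_k\preceq e_{k+1}$ for all $k\le N-2$.*

*Proof.* See Appendix B. ∎

Condition (9) says that the orders decrease over time in second-order stochastic dominance. It is the counterpart of the non-increasing trajectories found in [1] for known demands. Both parts of the theorem cover identically distributed errors, as well as errors of a fixed shape whose scale grows along the horizon.

When (9) fails, the heuristic still loses only a limited amount.

**Theorem 4.** *Consider the refrigeration setting with $G(u)=u^2$ and $\Delta>0$, and let $\rho=\frac1{N\Delta^2}\sum_{k=0}^{N-2}\sigma_k^2$. Then*

$$
J^{\rm h}-V\le\rho(1-\rho)N\Delta^2\qquad\text{and}\qquad J^{\rm h}\le\frac{1+\sqrt2}{2}\,V .
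$$

*The constant $(1+\sqrt2)/2$ cannot be reduced.*

*Proof.* See Appendix C. ∎

The additive bound does not involve the mean demands. Its benchmark is $V$, whereas [1, Theorem 3] compares the heuristic with the optimum for a known joint distribution.

## IV. Uncorrelated Demands

Take the refrigeration setting with a constant mean $\mu$. The deterministic schedule then costs

$$
J^\circ\triangleq G(\mu+\Delta)+(N-1)G(\mu).
$$

For $G(u)=u^2$ and identical marginals of variance $\sigma^2$, Theorem 3 gives $V-J^\circ=(N-1)\sigma^2$. We now ask how much of this linear excess remains if the covariance matrix is known to be diagonal.

### A. Literature Review

See and Sim [17] compute linear and truncated linear inventory rules from information such as means, supports, and covariances. For a Brownian analogue of the present problem, Lifshits and Nikitin [18] show that an adaptive strategy needs only logarithmic quadratic energy. Walks whose increments have limited independence can, however, behave very differently from ordinary random walks [19]. Our lower bound uses a standard construction of pairwise independent signs.

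### B. A Cube-Root Law

Let $\mathcal U$ be the set of distributions on $[\mu-\Delta,\mu+\Delta]^N$ whose coordinates have mean $\mu$ and are uncorrelated. In this section, policies must be feasible on this whole box.

**Theorem 5.** *Consider the refrigeration setting with $\mu_k=\mu>\Delta>0$ and $0<l\le G''\le L$. There are positive constants $\kappa_1,\kappa_2,N_0$, depending only on $\mu,\Delta,l,L$, such that for $N\ge N_0$,*

$$
\kappa_1N^{1/3}\ \le\ \sup_{P\in\mathcal U}\inf_\pi J(\pi,P)-J^\circ\ \le\ \inf_\pi\sup_{P\in\mathcal U}J(\pi,P)-J^\circ\ \le\ \kappa_2N^{1/3}.
$$

*The upper bound is achieved by a policy that is affine in past demands.*

*Proof.* See Appendix D. ∎

The exponent comes from balancing two costs. Building and releasing a buffer of size $m$ costs about $m^2/N$. Uncorrelated demands can still contain rare bursts that exhaust this buffer, and these cost about $N/m$ in total.

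## V. Examples

The following examples are computed exactly. All have $N=3$, $G(u)=u^2$, $\mu_k=2$, and $\Delta=1$. The notation $2\pm a$ means that the two values are equally likely. The last demand $w_2$ does not affect the cost.

*Replanning is not robust.* Let $w_0$ and $w_1$ each be $2\pm1$. By Theorem 3, the heuristic is minimax and $V=19$. The receding horizon policy of [1] differs from it only after $w_0=1$, when it orders $3/2$ and then $w_1-1/2$. It costs $18.75$ under independence but $19.25$ when $w_1=w_0$.

*The hardest dependence is intermediate.* Let $w_0=2\pm\frac12$ and $w_1=2\pm1$. The heuristic is again minimax, with $V=18.25$. Under independence, a controller saves $1/16$ by ordering $7/4$ after $w_0=3/2$. Under comonotone demands, it saves $1/16$ by ordering $11/4$ after $w_0=5/2$. Neither distribution is therefore least favorable.

*Shrinking errors favor feedback.* Let $w_0=2\pm1$ and $w_1=2$. On the two halves of $(0,1)$, take $U_0=(3,3)$, $U_1=(\frac32,3)$, and $U_2=(\frac32,2)$. This plan passes the optimality test (10) in Appendix B. Hence $V=17.75$, while $J^{\rm h}=18$.

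## VI. Conclusion

For a single-item convex inventory system with no lead time and known bounded marginals, optimal control under unknown dependence reduces to a deterministic convex program over quantiles. Separable policies and memoryless policies both attain its value. In the refrigeration model with cost $u^2$, the heuristic of [1] is exactly minimax when forecast errors grow in convex order, and it is never more than 21% above the minimax cost. Our arguments do not treat lead times, several rooms sharing a compressor, or a general prescribed covariance matrix.

## Appendix

### A. Proof of Theorem 2

*A memoryless policy.* Let $\Gamma(w)$ be the total cost of the separable minimax policy on the demand path $w$. It is continuous on the compact set $\prod_kS_k$.

Multi-marginal Kantorovich duality [20] states that $\max_{P\in\mathcal P}\mathbb E_P\Gamma$ equals the infimum of $\sum_k\int f_k\,dW_k$ over continuous $f_k$ with $\sum_kf_k(w_k)\ge\Gamma(w)$. This infimum is attained. Indeed, replacing each $f_k$ in turn by the smallest admissible function gives it the modulus of continuity of $\Gamma$. After normalizing additive constants, the Arzelà–Ascoli theorem applies. Fix minimizers, so that $\sum_k\int f_k\,dW_k=V$.

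Set $\Psi_N=0$ and define recursively

$$
\begin{aligned}
R_k(y)&=\max_{w\in S_k}\big[C_k(y-w)+\Psi_{k+1}(y-w)-f_k(w)\big],\\
\Psi_k(x)&=\min_{y\ge\max\{x,b_k\}}\big[G_k(y-x)+R_k(y)\big].
\end{aligned}
$$

By induction, these functions are finite, convex, and bounded below. The minimum is attained because $G_k(u)\to\infty$. The set of minimizers has a closed graph and is locally bounded in $x$, so the smallest minimizer is a Borel function of $x$. Let $\pi^\circ$ be the memoryless policy that selects it.

First, run the separable policy, and choose each $w_k$ to attain the maximum in $R_k(y_k)$. Along this path,

$$
\Psi_k(x_k)\le G_k(u_k)+C_k(x_{k+1})-f_k(w_k)+\Psi_{k+1}(x_{k+1}).
$$

Summing gives $\Psi_0(0)\le\Gamma(w)-\sum_kf_k(w_k)\le0$.

Under $\pi^\circ$, the displayed inequality is reversed on every demand path. The total cost of $\pi^\circ$ is therefore at most $\Psi_0(0)+\sum_kf_k(w_k)\le\sum_kf_k(w_k)$. Its expectation is at most $V$ under every $P\in\mathcal P$.

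*A least favorable distribution.* We use Fan's minimax theorem [21]. It gives $\max_P\inf_\pi J=\inf_\pi\max_PJ$ when $P$ ranges over a compact convex set, $\pi$ ranges over a convex set, and $J$ is real-valued, continuous and concave in $P$, and convex in $\pi$. These conditions hold for $\mathcal P$ with the weak topology and for the set of continuous policies. The separable minimax policy is continuous. Hence there is $P^*\in\mathcal P$ under which every continuous policy costs at least $V$.

It remains to extend this bound to any policy $\pi$ with $J(\pi,P^*)<\infty$. Let $(u_k,x_k)$ be its trajectory. Given non-negative Borel functions $p_k(w_0,\dots,w_{k-1})$, let $T(p)$ be the policy that orders $\max\{p_k,b_k-\tilde x_k\}$, where $\tilde x_k$ is its own inventory. This policy is feasible, and it is continuous if $p$ is.

Take $p_k=\min\{u_k,n\}$. Induction gives $b_k-w_k\le\tilde x_{k+1}\le x_{k+1}$. The orders of $T(p)$ are thus at most $\max\{u_k,D\}$ for a constant $D\ge0$ independent of $n$. By monotonicity of $G_k$ and convexity of $C_k$, its cost in period $k$ is at most

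$$
G_k(u_k)+G_k(D)+C_k(x_{k+1})+C_k(b_k-w_k),
$$

which is integrable. On each demand path, $T(p)$ agrees with $\pi$ for large $n$. Dominated convergence gives $J(T(p),P^*)\to J(\pi,P^*)$.

For fixed $n$, each $p_k$ is a $P^*$-almost sure limit of continuous $[0,n]$-valued functions of $w_0,\dots,w_{k-1}$. Bounded convergence then gives $J(T(p),P^*)\ge V$. Therefore $J(\pi,P^*)\ge V$. ∎

### B. Proof of Theorem 3

*An optimality test.* Suppose $G$ is convex and continuously differentiable on all of $\mathbb R$. Call (3) without the constraints $U_k\ge0$ the *relaxed program*. For a feasible $Y$, put $\Lambda_k=G'(U_k)$ and $\Lambda_N=0$. The derivative of $\Phi$ at $Y$ toward $Y'$ is

$$
\sum_k\int_0^1(\Lambda_k-\Lambda_{k+1})(Y_k'-Y_k)\,ds .
$$

The functions $Y'_k-b_k$ range independently over the cone of bounded, non-negative, non-increasing functions. These are the non-negative mixtures of indicators of intervals $(0,t]$. Since $\Phi$ is convex, $Y$ solves the relaxed program if and only if, for every $k$,

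$$
\int_0^t(\Lambda_k-\Lambda_{k+1})\,ds\ge0\ \ \text{for all }t\in[0,1],\qquad\int_0^1(\Lambda_k-\Lambda_{k+1})(Y_k-b_k)\,ds=0. \tag{10}
$$

*Part (i).* Let $\hat G(u)=G(\max\{u,0\})$. For $0<\gamma\le1$, define

$$
G^\gamma(u)=\frac1\gamma\int_{u-\gamma}^u\hat G(t)\,dt .
$$

This function is convex, non-decreasing, and continuously differentiable, and $\hat G(u-\gamma)\le G^\gamma(u)\le\hat G(u)$. Write $\hat\Phi$ and $\Phi^\gamma$ for the corresponding objectives.

Let $z^\gamma$ minimize $\Phi^\gamma$ over constant functions $Y_k=z_k\ge b_k$. The inequality $\Phi^\gamma(z)\le\hat\Phi(b)$ bounds $z_0$ and each $z_k-z_{k-1}$ from above. Minimizers therefore exist and are bounded uniformly in $\gamma$. Their first-order conditions are

$$
\int_0^1(\Lambda_k-\Lambda_{k+1})\,ds\ge0,\quad\text{with equality if }z_k^\gamma>b_k .
$$

This gives the second condition in (10).

For $k\le N-2$, the function $U_k-U_{k+1}$ equals $\varepsilon_k-\varepsilon_{k+1}$ plus a constant, so it is non-increasing. Hence $\Lambda_k-\Lambda_{k+1}$ is non-negative up to some point and non-positive afterward. Its total integral is non-negative, so its integral over every $(0,t)$ is too. For $k=N-1$, the same conclusion follows from $\Lambda_{N-1}\ge0$. Thus (10) holds, and $z^\gamma$ solves the relaxed program for $G^\gamma$. Since $G^\gamma\le\hat G$, Theorem 1 gives $\Phi^\gamma(z^\gamma)\le V$.

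Any limit point $z$ as $\gamma\to0$ satisfies $z\ge b$ and $\hat\Phi(z)\le V$. The order-up-to policy with these levels has $u_0=z_0$ and $y_{k-1}\ge z_{k-1}$, so

$$
u_k\le\max\{0,\ z_k-z_{k-1}+w_{k-1}\}\qquad(k\ge1).
$$

Its cost under every $P$ is at most $\hat\Phi(z)\le V$.

*Part (ii).* The heuristic corresponds to the constant plan $Y_k=z_k$, for which $U_k=c_k+\varepsilon_k$ and $\Phi=J^{\rm h}$. These orders are at least $c_k-\Delta>0$, so the constraints $U_k\ge0$ are inactive near this plan. By convexity, the plan solves (3) if and only if it solves the relaxed program with $G(u)=u^2$.

The second condition in (10) reads $(c_k-c_{k+1})(z_k-b_k)=0$, with $c_N=0$. It holds because $c$ changes only at the end of a block, where $z_k=b_k$. The first condition is automatic for $k=N-1$, and for $k\le N-2$ it is (9).

Finally, if $e_k\preceq e_{k+1}$, then (F1) gives $\int_0^t\varepsilon_k\ge\int_0^t\varepsilon_{k+1}$. Together with $c_k\ge c_{k+1}$, this implies (9). ∎

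### C. Proof of Theorem 4

*The bounds.* Let $\zeta(s)=-1$ for $s\le\frac12$ and $\zeta(s)=1$ otherwise. Put $\lambda_k=c_k+\rho\Delta\zeta$ and $\lambda_N=0$. Since $\rho\le1$ and $c_k>\Delta$, we have $\lambda_k\ge\lambda_{k+1}$ for every $k$. For any plan, (8) and summation by parts give

$$
\sum_k\lambda_k(U_k-d_k-\varepsilon_k)=\sum_k(\lambda_k-\lambda_{k+1})(Y_k-b_k)\ge0 .
$$

The block structure of $c$ gives $\sum_kc_kd_k=\sum_kc_k^2$. Using $U_k^2\ge2\lambda_kU_k-\lambda_k^2$, we obtain

$$
\Phi(Y)\ge\sum_k\int_0^1\big[2\lambda_k(d_k+\varepsilon_k)-\lambda_k^2\big]ds=\sum_kc_k^2+2\rho\Delta\sum_k\int_0^1\zeta\varepsilon_k\,ds-\rho^2N\Delta^2 .
$$

Let $m_k=\varepsilon_k(\frac12)$. Since $|e_k|\le\Delta$ and $\mathbb Ee_k=0$,

$$
\int_0^1\zeta\varepsilon_k\,ds=\mathbb E|e_k-m_k|\ge\frac{\mathbb E[e_k(e_k-m_k)]}{\Delta}=\frac{\mathbb Ee_k^2}{\Delta}.
$$

The right sides sum to $\rho N\Delta$. By Theorem 1,

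$$
V\ge\sum_kc_k^2+\rho^2N\Delta^2,\qquad\text{while}\qquad J^{\rm h}=\sum_kc_k^2+\rho N\Delta^2 .
$$

This proves the additive bound. Since $\sum_kc_k^2\ge N\Delta^2$, it also gives

$$
\frac{J^{\rm h}}V\le\frac{1+\rho}{1+\rho^2}\le\frac{1+\sqrt2}2,
$$

with equality in the last step at $\rho=\sqrt2-1$.

*Sharpness.* Take $\Delta=1$, $\mu_k=\mu>1$, and integers $0<n<m$. Let $w_j=\mu\pm1$ if $(j\bmod m)<n$, and let $w_j=\mu$ otherwise. Consider the policy

$$
u_0=\mu+1+m,\qquad u_k=\mu+\frac1m\sum_{i=1}^m(w_{k-i}-\mu)\quad(k\ge1),
$$

where terms with negative index are omitted. Its orders are positive, and by (8) its surplus is

$$
v_k=m-\sum_{i=1}^m\Big(1-\frac im\Big)(w_{k-i}-\mu)\ge0 .
$$

For $k\ge1$, we have $\mathbb Eu_k=\mu$ and $|u_k-\mu|\le n/m$ under every $P$. Thus, as $N\to\infty$,

$$
V\le N\big(\mu^2+(n/m)^2\big)+O(1),\qquad J^{\rm h}=N\big(\mu^2+n/m\big)+O(1).
$$

Letting $\mu\downarrow1$ and $n/m\to\sqrt2-1$ proves sharpness.

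This policy is feasible for all demands in $[\mu-1,\mu+1]$. Mixing each marginal with a vanishing amount of the uniform distribution therefore shows that the constant is also sharp for marginals of full support. ∎

### D. Proof of Theorem 5

The middle inequality always holds, so we prove the other two.

*Upper bound.* Define

$$
\eta=\min\Big\{1,\frac{\mu-\Delta}{2\Delta}\Big\},\qquad h_k=\eta\min\{k,N-1-k\}^{2/3},\qquad\delta_k=h_k-h_{k-1}.
$$

Then $|\delta_k|\le\eta$ and $\sum_{k=1}^{N-1}\delta_k=0$. Set $u_0=\mu+\Delta$ and $r_0=0$, and for $k\ge1$ set

$$
r_k=\frac{h_{k-1}r_{k-1}+e_k}{1+h_{k-1}},\qquad u_k=\mu+\Delta\delta_k+(1-\delta_k)r_k .
$$

By induction $|r_k|\le\Delta$, and (8) gives $v_k=h_k(\Delta-r_k)\ge0$. Also $u_k\ge\mu-\Delta-2\eta\Delta\ge0$. The policy is therefore feasible.

Under any $P\in\mathcal U$, the variable $r_{k-1}$ is a linear combination of earlier errors, so it has mean zero and is uncorrelated with $e_k$. We claim that $\mathbb Er_k^2\le\Delta^2/(1+h_{k-1})$. This holds for $k=1$. For $k\ge2$, the induction hypothesis and $h_{k-1}\le1+h_{k-2}$ give

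$$
\mathbb Er_k^2\le\frac{h_{k-1}\Delta^2+\Delta^2}{(1+h_{k-1})^2}=\frac{\Delta^2}{1+h_{k-1}} .
$$

Expand $G$ about $\mu$ in the periods $k\ge1$. The expected linear terms sum to zero, so

$$
J(\pi,P)-J^\circ\le\frac{L\Delta^2}2\sum_{k=1}^{N-1}\Big(\delta_k^2+\frac4{1+h_{k-1}}\Big).
$$

Each summand is $O(\min\{k,N-k\}^{-2/3})$, so the sum is $O(N^{1/3})$.

*Lower bound.* Let $m$ be the smallest even integer that is at least $N^{2/3}$. Divide $e_1,\dots,e_{N-1}$ into $n=\lfloor(N-1)/m\rfloor$ independent consecutive blocks of length $m$. Each block is generated as follows:

- With probability $1/m$, all its errors share one value, $\Delta$ or $-\Delta$, chosen fairly.
- Otherwise, the block is a uniformly random arrangement of $m/2$ values $\Delta$ and $m/2$ values $-\Delta$.

All remaining demands are independent and equal $\mu\pm\Delta$. Two errors in the same block have correlation

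$$
\frac1m-\Big(1-\frac1m\Big)\frac1{m-1}=0,
$$

so this distribution $P$ belongs to $\mathcal U$.

Take any policy with finite cost, and put $Q=\sum_k\mathbb E(u_k-\mu)^2$. By (8),

$$
\sum_{j\le k}\mathbb E(u_j-\mu)=\Delta+\mathbb Ev_k . \tag{11}
$$

Strong convexity, $G'(\mu)\ge0$, and (11) at $k=N-1$ give

$$
J(\pi,P)\ge NG(\mu)+G'(\mu)\Delta+\frac l2Q\ge J^\circ-\frac{L\Delta^2}2+\frac l2Q . \tag{12}
$$

Suppose that $Q<m^2\Delta^2/(16N)$. By (11) and the Cauchy–Schwarz inequality, $\mathbb Ev_k\le\sqrt{NQ}<m\Delta/4$ for every $k$. Hence $v_k\le m\Delta/2$ with probability at least $\frac12$.

Now consider a block $e_{k+1},\dots,e_{k+m}$. It is independent of $v_k$. With probability at least $1/(4m)$, therefore, $v_k\le m\Delta/2$ and every error in the block equals $\Delta$. On this event, (8) and $v_{k+m}\ge0$ force

$$
\sum_{j=k+1}^{k+m}(u_j-\mu)\ge\frac{m\Delta}2,\qquad\text{and hence}\qquad\sum_{j=k+1}^{k+m}(u_j-\mu)^2\ge\frac{m\Delta^2}4 .
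$$

Each block thus contributes at least $\Delta^2/16$ to $Q$. In all cases,

$$
Q\ge\frac{\Delta^2}{16}\min\Big\{\frac{m^2}N,\ n\Big\},
$$

which is of order $N^{1/3}$. Substituting into (12) completes the proof. ∎
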